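\documentclass[pre,onecolumn,11pt,aps,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Extensive integrated information without criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Must a large system be near a phase transition in order to be highly integrated? Mean field calculations by Aguilera and Di Paolo suggest that it must. We examine this question without approximations for their measure $\varphi$ of integrated information in kinetic Ising networks, with independent noise injected into each partitioned connection. For symmetric, nonnegative couplings and bounded effective fields the answer is yes: on any architecture, the long-time value of $\varphi$ is bounded in terms of the magnetic susceptibility. In general the answer is no. For every $\varepsilon>0$ we construct arbitrarily large networks of $N$ units with $\varphi\geq(1-\varepsilon)N$, where $N$ is the largest possible value. The bound holds from every initial state, after a time of order $\log N$, and throughout a ball of parameters whose radius does not shrink with $N$. Throughout the same ball the susceptibility is bounded, correlations decay exponentially in space and time, and the mixing time is $O(\log N)$. The networks are engineered. They have bounded degree, bounded asymmetric couplings of both signs, local fields, and a low but fixed level of noise. Their integration also survives coupling to any environment whose input to each unit stays below a fixed bound.
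\end{abstract}

\maketitle

\section{Introduction}

A nervous system behaves as one thing although it is made of a vast number of noisy parts. Integrated information theory (IIT, \cite{oizumi}) turns this observation into a quantity, by asking how much the behaviour of a system changes when it is cut where the cut matters least. For a large system this is a severe test. A cut may detach a single unit, so integration can grow with size only if every unit matters to a growing part of the whole.

Aguilera and Di Paolo \cite{adp} studied how this can happen. They introduced a version of the integrated effect information, $\varphi(\tau)$, in which a partition is maintained for $\tau$ updates, and evaluated it for mean field kinetic Ising models. There $\varphi$ is a susceptibility in the direction of the weakest partition, and it diverges only at critical points. They suggested that growing systems must approach criticality in order to stay integrated \cite{adp,adp-alife}, and later proposed that criticality in cognitive systems be understood through this sensitivity to partitions \cite{adp-review}. Other measures have also linked integration with criticality in Ising models \cite{tegmark,popiel}.

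Large values are known for different measures. Expander-like architectures score highly on an early measure with normalized partitions \cite{aaronson}. A geometric measure evaluated on macroscopic partitions is positive in the ordered phase of a mean field ferromagnet \cite{citton}. Recently, deterministic parity cycles were proved to have unbounded $\Phi$ in IIT~4.0, a quantity that sums over many mechanisms and their relations \cite{mayeux}. None of these results requires the least damaging cut of a noisy network to alter a macroscopic number of units. We know of no earlier proof that this can happen away from a phase transition.

Three aspects of the problem lie outside the mean field analysis:
\begin{itemize}
\item \textbf{Heterogeneity}. With a few homogeneous regions, the weakest partition can be found by inspection. In a general network a lower bound must cover exponentially many partitions.
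\item \textbf{Strength of a partition}. If couplings are of order $1/N$, detaching one unit is an infinitesimal change. In a sparse network it is local, but strong and persistent. Stability theorems for rapidly mixing lattice dynamics \cite{cubitt} concern weak perturbations, and rapid mixing can itself be fragile \cite{montana}.
\item \textbf{Robustness}. Critical points and surfaces require tuning. We would like to know whether high integration can fill an open region of parameters.
\end{itemize}

We first define the model, the measure and a family of self-monitoring networks. We then treat three scenarios:
\begin{itemize}
\item For equilibrium ferromagnets with bounded effective fields, we prove the suggestion of \cite{adp} on arbitrary architectures: $\varphi(\infty)$ can diverge only if the susceptibility does (Theorem~\ref{thm:eq}).
\item For general kinetic Ising networks we disprove it. The self-monitoring networks have $\varphi\geq(1-\varepsilon)N$ on an open set of parameters, on which the susceptibility, correlation length and relaxation time are all bounded (Theorem~\ref{thm:main}). This is our main result.
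\item These networks remain integrated in every environment whose input to each unit is suitably bounded (Corollary~\ref{cor:env}).
\end{itemize}

The construction borrows from fault-tolerant computation: von Neumann's alternation of logic and restoration \cite{vonneumann}, restoration by expanders \cite{pippenger}, self-checking by duplication \cite{carter}, and hierarchies of increasing reliability \cite{gacs}. The analysis uses disagreement percolation \cite{vdbm} and a count of faulty clusters familiar from expander codes \cite{fawzi}. The new difficulty is that the network must report every cut, including cuts through its own reporting circuit, and must also forget thermal errors exponentially fast.

\section{Model}

\subsection{Kinetic Ising model}

There are $N$ spins $s_i\in\{-1,1\}$. Given $s(t-1)$, they are updated independently according to
\begin{equation}
p(s_i(t)\mid s(t-1))=\frac{e^{s_i(t)h_i(t)}}{2\cosh h_i(t)},\qquad h_i(t)=H_i+\sum_jJ_{ij}s_j(t-1).
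\end{equation}
The inverse temperature is absorbed into the parameters $\theta=(J,H)$, which we measure in the norm $\|\theta\|=\max_i(|H_i|+\sum_j|J_{ij}|)$. We write $x_i=(1+s_i)/2$ and call a unit \emph{active} if $x_i=1$. All transition probabilities are positive, so there is a unique stationary law $\pi$, with averages $\langle\cdot\rangle$. The susceptibility is
\begin{equation}
\chi=\frac1N\sum_{i,j}\frac{\partial\langle s_j\rangle}{\partial H_i}.
\end{equation}

\subsection{Integrated information $\varphi$}

We use the measure of \cite{adp}. Each unit $i$ has a current copy $i^c$ and a future copy $i^f$. A \emph{partition} divides these $2N$ copies into two nonempty sides. A connection $j\to i$ is \emph{cut} if $j^c$ and $i^f$ are on different sides. At every update of the partitioned network, each cut connection carries its own independent fair $\pm1$ variable in place of $s_j$. For an initial state $s(0)$,
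\begin{equation}
\varphi(\tau)=\min_{\text{partitions}}W\big(p(s(\tau)\mid s(0)),\,p^{cut}(s(\tau)\mid s(0))\big).
\end{equation}
Here $W$ is the Wasserstein distance: the least expected number of differing spins over all couplings of the two laws. Thus $0\leq\varphi\leq N$. Both chains converge, so $\varphi(\infty)=\lim_{\tau\to\infty}\varphi(\tau)$ exists.

For a subset (a `mechanism') $\mathcal M$ of a larger system, $\varphi_{\mathcal M}$ is defined by partitioning only the copies of units in $\mathcal M$. Connections to, from and among the other units operate normally.

\subsection{A self-monitoring network}
\label{sec:network}

In our network every unit has a twin, and sensors detect disagreements between twins. A filter discards the rare disagreements caused by thermal noise and passes the frequent ones caused by a cut. Its output is broadcast to almost all units. The sensors, filter and broadcast are themselves monitored. We first specify a deterministic threshold rule $f_u(x)\in\{0,1\}$ for each unit $u$.

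\emph{Constants.} Fix $\varepsilon\in(0,1)$ and put $\alpha=\min(\varepsilon/5,1/120)$. Let $d\geq10^6/\alpha$ be a multiple of $20$. Put
\begin{equation}
c_0=2^{-d-1},\qquad p_*=(1-c_0)^{1/4},
\end{equation}
and fix $i_0\geq1$ with $p_*^{2^{i_0}}<\alpha/8$. Two further constants are chosen later, in this order: a width $n$, equal to $d$ times a power of two, and a margin $K\geq1$. The size of the network is set by a sufficiently large integer $L>i_0$. No constant depends on $L$.

\emph{Layers.} A layer is a set of units with a common type of rule. Its \emph{width} $w$ is its size, and its \emph{density} is its fraction of active units. Each layer has a level $j\in\{0,\dots,L+1\}$ and width $n2^j$. There are two types.

A \emph{relay layer} reads one layer of the same width through a $d$-regular bipartite graph with second singular value at most $2\sqrt{d-1}$. Such graphs exist for all widths $d2^k$, as iterated 2-lifts of the complete bipartite graph \cite{mss}. A unit has $f_u=1$ when at least $d/20$ of its inputs are active.

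If a set $S$ of inputs has density $\rho$, and $r(u)$ is the fraction of the inputs of $u$ that lie in $S$, the spectral bound gives $\sum_u(r(u)-\rho)^2\leq4|S|/d$. Hence
\begin{align}
\rho\leq1/40&\ \Longrightarrow\ \#\{u:r(u)\geq1/20\}\leq6400|S|/d\leq|S|/5000,\label{eq:low}\\
\rho\geq1/5&\ \Longrightarrow\ \#\{u:r(u)<3/20\}\leq1600w/d\leq\alpha w/4.\label{eq:high}
\end{align}

A \emph{logic layer} reads two relay layers of the same or half its width. Its $i$th unit takes the AND, or the OR, of their $i$th units, with indices reduced modulo the input width. A \emph{gate} is a logic layer followed by a relay layer.

\emph{Filter.} There are $M=8^L2^{2^L}$ sensors. Sensor $k$ consists of three units $z_k,\sigma_k^+,\sigma_k^-$, defined below. It feeds a module of level $0$: an OR layer in which every unit reads $\sigma_k^+$ and $\sigma_k^-$, followed by a relay layer. Every module has two output layers, $A$ and $B$. At level $0$ both are this relay layer.

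Divide the levels $1,2,\dots$ into consecutive \emph{epochs}: first $i_0$ epochs of length $1$, and then epochs of lengths $1,2,3,\dots$. The first level of an epoch is a \emph{restart} level, and the others are \emph{ordinary}. For $1\leq j\leq L$, group the modules of level $j-1$ in eights. Each group feeds one module of level $j$, built in three steps.
\begin{enumerate}
\item A complete binary tree of OR gates merges the eight $A$ outputs. Another merges the eight $B$ outputs.
\item Each merged signal enters a chain of $2^{j+1}$ relay layers. We call the $2^j$th layers of the two chains $A_1,B_1$, and the last layers $A_2,B_2$.
\item Gates compute the outputs
\begin{equation}
\begin{aligned}
\text{restart:}&\quad A=B_1\wedge B_2,&&B=B_1\vee B_2,\\
\text{ordinary:}&\quad A=A_1\wedge A_2,&&B=(A_1\wedge B_2)\vee(B_1\wedge A_2).
\end{aligned}
\label{eq:logic}
\end{equation}
Relay layers are appended so that every route through this step has four layers.
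\end{enumerate}
Apart from the merging, $A$ reports that all the time samples collected in the current epoch were positive, and $B$ that at most one was not.

\emph{Broadcast.} Level $L+1$ begins with a complete binary tree of OR gates that merges the $2^{2^L}$ outputs $B$ of level $L$. The result feeds the root of a balanced binary tree of relay layers, each of which reads its parent. We call these the broadcast layers, and use just enough of them to contain $30nM/\alpha$ units.

A module of level $j\geq1$ has at most $38+2^{j+2}\leq23\cdot2^j$ layers. The sensors and the non-broadcast layers therefore contain at most
\[
3M+2nM+23nM\sum_{j\geq1}2^{-j}+nM\leq30nM
\]
units. We call all the units introduced so far \emph{originals}. There are at most $32nM/\alpha$ of them, and a fraction at least $1-\alpha$ lies in broadcast layers.

Each layer reads at most two layers and feeds at most three. For large $L$, a route through level $L+1$ has at most $2^{L+2}$ layers. A directed chain of layers ending at level $j$ then has at most $9\cdot2^j$ layers. We put
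\begin{equation}
t_0=9\cdot2^{L+1}+3=O(\log M).
\end{equation}

\emph{Twins and sensors.} For each original $v$, add a twin $v'$ with the same inputs and the same rule. This completes the set of $N$ units.

Let $g=\lceil32n/\alpha\rceil+1$. Divide the originals into $M$ blocks of size at most $g-1$, placing the units of sensor $k$ in block $k+2$ modulo $M$. Let $G_k$ be block $k$ together with, if $k<M$, one unit of block $k+1$. Choose $v_k\in G_k$, and set
\begin{equation}
\Delta_k=\sum_{v\in G_k}(x_v-x_{v'}),\qquad
f_{z_k}=\ind\{x_{v_k}-x_{v_k'}\geq1\},\qquad
f_{\sigma_k^\pm}=\ind\{\pm\Delta_k+(g+1)x_{z_k}\geq1\}.
\end{equation}
Twins are read only by sensor units and their twins. The number of connections entering or leaving any unit is bounded by a constant $D$, which depends on $d,n,g$ but not on $K$ or $L$.

\emph{Parameters.} We call $\theta$ \emph{admissible} if $J$ is supported on these connections and
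\begin{equation}
(2f_u(x)-1)\,h_u(x)>K\qquad\text{for every unit $u$ and every input configuration $x$.}
\label{eq:adm}
\end{equation}
Each unit then disobeys its rule with probability less than $\delta=1/(1+e^{2K})$. The admissible set is open and convex, and is preserved when the temperature is lowered.

Each rule has the form $\ind\{\sum_vc_{uv}x_v\geq c_u\}$ with bounded integer coefficients. We define reference parameters $\theta^\circ$ by
\[
h_u=6K\Big(\sum_vc_{uv}x_v-c_u+\tfrac12\Big).
\]
They are bounded uniformly in $N$, and the left side of Eq.~\eqref{eq:adm} is at least $3K$. Every $\theta$ on this graph with $\|\theta-\theta^\circ\|<2K$ is therefore admissible.

\section{Results}

\subsection{Integrated information in equilibrium ferromagnets}

We begin with a class in which the mean field conclusion holds without any homogeneity.

\begin{theorem}\label{thm:eq}
If $J_{ij}=J_{ji}\geq0$ for all $i,j$ and $\|\theta\|\leq h_0$, then
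\begin{equation}
\varphi(\infty)\leq1+\tfrac14(1+e^{2h_0})^2\chi .
\end{equation}
\end{theorem}

\begin{proof}
For symmetric $J$, the stationary law of two consecutive states is \cite{peretto}
\[
Q(s,s')\propto\exp\Big(\sum_{j,k}J_{jk}s_js'_k+\sum_jH_j(s_j+s_j')\Big).
\]
Indeed, $Q$ is symmetric, and its conditional law of $s'$ given $s$ is the transition kernel. Since $J\geq0$, increasing functions are nonnegatively correlated under $Q$ \cite{fkg}.

Fix $i$ and take the partition that isolates $i^c$. Consider also the two chains on the units $j\neq i$ in which the input from $i$ is held at $+1$ or at $-1$. Their stationary laws are the marginals of $Q(\cdot\mid E_\pm)$, where $E_\pm=\{s_i=s_i'=\pm1\}$. Under the monotone coupling, both the intact and the partitioned chain lie between these two chains at every $j\neq i$. With $F=\sum_{j\neq i}s_j$, this gives
\[
\varphi(\infty)\leq1+\tfrac12\big[Q(F\mid E_+)-Q(F\mid E_-)\big]
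=1+\frac{\Cov(F,\ind_{E_+})}{2Q(E_+)}+\frac{\Cov(F,-\ind_{E_-})}{2Q(E_-)}.
\]
Both covariances are nonnegative, and $Q(E_\pm)\geq(1+e^{2h_0})^{-2}$. Moreover, $\ind_{E_+}-\ind_{E_-}=(s_i+s_i')/2$ and
\[
\Cov(F,s_i+s_i')\leq\sum_j\Cov(s_j,s_i+s_i')=\sum_j\frac{\partial\langle s_j\rangle}{\partial H_i}.
\]
Averaging the resulting bound over $i$ proves the theorem.
\end{proof}

Now add a uniform field to all units and let it range over an interval on which $\|\theta\|\leq h_0$. The integral of $\chi$ is a change of mean magnetization, so it is at most $2$. The fields at which $\varphi(\infty)\geq1+R$ therefore have measure at most $(1+e^{2h_0})^2/(2R)$, whatever the size or architecture. In this class, high integration requires tuning.

\subsection{Integrated information away from criticality}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$. There are constants $n$, $K$ and $C$ such that the following statements hold for the networks of Section~\ref{sec:network}, for all large $L$ and all admissible $\theta$. In particular, they hold for all $\theta$ on the same graph with $\|\theta-\theta^\circ\|<2K$.
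\begin{enumerate}
\item[(a)] \emph{Integration.} For every initial state and every $\tau$ with $C\log N\leq\tau\leq\infty$,
\[
\varphi(\tau)\geq(1-\varepsilon)N .
\]
\item[(b)] \emph{Relaxation.} From every initial state, the total variation distance between the law of $s(t)$ and $\pi$ is at most $N^Ce^{-t}$.
\item[(c)] \emph{Correlations.} In the stationary process, with $\operatorname{dist}$ the undirected graph distance,
\[
|\Cov(s_i(0),s_j(t))|\leq e^{-\max(\operatorname{dist}(i,j),|t|)},\qquad
\sum_j\sum_{t\in\mathbb Z}|\Cov(s_i(0),s_j(t))|\leq1 .
\]
\item[(d)] \emph{Response.} For every admissible $\theta'$ and every $i$, $|\langle s_i\rangle_\theta-\langle s_i\rangle_{\theta'}|\leq\|\theta-\theta'\|$. In particular, $|\chi|\leq1$.
\end{enumerate}
\end{theorem}

The time in (a) has the best possible order. Isolating one current copy affects at most $D+\dots+D^\tau$ units in $\tau$ steps, so no network of bounded degree has extensive $\varphi$ before a time of order $\log N$.

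The theorem follows from two propositions, proved in the appendices. The first says that every partition activates almost the whole network.

\begin{proposition}\label{prop:cut}
The width $n$ can be chosen, independently of $K$ and $L$, so that the following holds whenever $\delta\leq\alpha/8$. For all admissible parameters, all partitions, all initial states and all $t\geq t_0$, the expected number of active units in the partitioned network is at least $(1-4\alpha)N$.
\end{proposition}

The second says that activity in the intact network does not travel far. We call a pair $(u,t)$ a \emph{site} and give the sites independent uniform variables $U(u,t)\in[0,1]$. We realize the dynamics by letting $u$ disobey its rule at time $t$ exactly when
\[
U(u,t)<1/(1+e^{2|h_u(t)|}).
\]
A site is \emph{flagged} if $U(u,t)<\delta$, so only flagged sites can disobey. A \emph{path} is a sequence of sites at consecutive times, in which each unit is an input of the next.

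\begin{proposition}\label{prop:intact}
Fix $n$ and $\zeta>0$. For all sufficiently large $K$, uniformly in $L$, there is a random set of \emph{open} sites, determined by the flags alone, with two properties.
\begin{enumerate}
\item[(i)] In the intact network with any admissible parameters, every site that is active at least $t_0$ steps after the start is open. If the initial state is $x=0$, every active site is open.
\item[(ii)] For every site and every $\ell\geq1$, the expected number of open paths with $\ell$ sites ending there is at most $\zeta^\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $n$ by Proposition~\ref{prop:cut}, which fixes $D$. Take $\zeta\leq\alpha$ small in terms of $D$, as required in (c). Then choose $K$ by Proposition~\ref{prop:intact}, with $\delta\leq\alpha/8$.

(a) For $\tau\geq t_0$, Proposition~\ref{prop:intact} with $\ell=1$ bounds the expected number of active units in the intact network by $\alpha N$. In every partitioned network it is at least $(1-4\alpha)N$. Any coupling therefore has at least $(1-5\alpha)N\geq(1-\varepsilon)N$ expected disagreements. Finally, $t_0=O(\log N)$.

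(b) Drive two copies of the intact network with the same $U$. If they disagree at a site, they disagree at one of its inputs one step earlier. A site of disagreement is active in one copy, so from time $t_0$ onward it is open. The copies thus differ at time $t\geq t_0$ with probability at most $N\zeta^{t-t_0+1}$. Starting one copy from $\pi$ bounds the total variation distance by $Ne^{t_0-t}$. This bound is trivial for $t<t_0$.

(c) In the stationary process all active sites are open. Let $x_u^{(r)}(t)$ be obtained with the same $U$ by starting from $x=0$ at time $t-r$. Tracing disagreements backward gives
\[
\Prob\big(x_u^{(r)}(t)\neq x_u(t)\big)\leq\zeta^{r+1}.
\]
The variable $x_u^{(r)}(t)$ depends only on $U(v,t')$ with $t-r<t'\leq t$ and $\operatorname{dist}(u,v)<r$. Put $k=\max(\operatorname{dist}(i,j),|t|)$ and $r=\lceil k/2\rceil$. Then $x_i^{(r)}(0)$ and $x_j^{(r)}(t)$ are independent, so
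\[
|\Cov(s_i(0),s_j(t))|\leq8\zeta^{1+k/2}.
\]
For given $i$, at most $(2k+1)(D+1)^k$ pairs $(j,t)$ have this value of $k$. Both claims follow when $\zeta$ is small enough in terms of $D$.

(d) Run the networks with parameters $\theta$ and $\theta'$ from $x=0$, with the same $U$. A disagreement can be traced back along an open path to a site where the inputs agree but the outputs differ.

At such a site, $U$ lies between the two probabilities of disobeying. These belong to $[0,\delta)$ and differ by at most $2\delta\|\theta-\theta'\|$, because the derivative of $1/(1+e^{2h})$ has modulus at most $2\delta$ for $h\geq K$. Conditionally on all the flags and on all earlier values of $U$, this event has probability at most $2\|\theta-\theta'\|$.

Openness depends only on the flags. Summing over paths, the probability of a disagreement at any site is at most $2\|\theta-\theta'\|\zeta/(1-\zeta)\leq\|\theta-\theta'\|/2$. Now let $t\to\infty$.
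\end{proof}

\subsection{Integrated information across environments}

In \cite{adp}, an agent is tuned so that its integration diverges over a range of environments. The networks above need no such adjustment.

\begin{corollary}\label{cor:env}
Let $\mathcal M$ be a network of Theorem~\ref{thm:main} with $\|\theta-\theta^\circ\|<K$. Couple it to a finite kinetic Ising environment $\mathcal E$, subject only to
\[
\sum_{j\in\mathcal E}|J_{ij}|\leq K\qquad\text{for every }i\in\mathcal M.
\]
Then $\varphi_{\mathcal M}(\tau)\geq(1-\varepsilon)N$ for every joint initial state and all $C\log N\leq\tau\leq\infty$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:adm} holds for every state of the environment. Given the joint past, the units of $\mathcal M$ therefore update independently and disobey their rules with probability less than $\delta$. The proofs of the two propositions use nothing else about the parameters. The proof of Theorem~\ref{thm:main}(a) now applies to the number of active units in $\mathcal M$.
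\end{proof}

The size of the environment, its internal couplings and its dependence on the agent are unrestricted. It may itself be critical.

\section{Discussion}

In a mean field model a partition is a small displacement in parameter space, so sensitivity to partitions is a form of susceptibility. Theorem~\ref{thm:eq} shows that detailed balance and excitation preserve this link even when the cut is not small. Theorem~\ref{thm:main} shows that the link is not a general principle. There, changing every parameter by a small amount has a small effect on each unit, while detaching any one unit reverses almost all of them. Sensitivity to loss of integrity \cite{adp-review} is thus a different property from criticality in the sense of diverging response, correlations or relaxation times.

The network tells a cut from noise by its persistence. A cut can be imitated by thermal errors, but only by many errors at suitable times. The filter requires of the order of $2^j$ errors to sustain a false signal for $2^j$ steps. This proportionality is what keeps the decay of correlations exponential. It also explains the growing epochs: the filter must tolerate occasional gaps in a true signal, but the fractions of samples it forgives must have a finite sum.

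Our example has clear limits. It is engineered, its constants are enormous, and its stationary state has low activity. It uses local fields and sparse connections, so it is consistent with the mean field calculations of \cite{adp}. The results concern the measure $\varphi$ defined above, and we make no claim about the structure measure $\Phi$ or the exclusion postulate of IIT.

\section{Conclusion}

Whether integration requires criticality depends on the dynamics. In equilibrium ferromagnets with bounded effective fields, unbounded $\varphi(\infty)$ requires unbounded susceptibility. With asymmetric excitation and inhibition, $\varphi$ can be nearly maximal throughout an open region of parameters in which response is bounded and relaxation is fast. A region of viability for an integrated system can therefore have a nonempty interior, and a large response to every lesion is not sufficient evidence of criticality.

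We do not know whether the same behaviour is possible with purely excitatory asymmetric couplings, with symmetric couplings of mixed sign, or on a finite-dimensional lattice. It would also be interesting to know whether learning or evolution can find self-monitoring architectures of moderate size.

\appendix

\section{The filter as a circuit with faults}
\label{app:filter}

In this appendix each sensor and each layer of originals carries one bit at each time. A relay layer copies its input bit from the previous time, and a logic layer takes the AND or OR of its input bits. The first layer of a level $0$ module copies the bit of its sensor. A \emph{fault} is a pair consisting of a sensor or layer and a time, at which the bit is overridden.

Give each possible fault a weight in $(0,1)$, and each finite set of faults the product of their weights. A \emph{cover} of an increasing event $E$ is a family of sets such that, whenever $E$ occurs, all faults in one of these sets are present. Let $\wt(E)$ be the least total weight of a cover.

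The function $\wt$ is monotone and subadditive. If $E$ and $E'$ depend on disjoint sets of possible faults, then $\wt(E\cap E')\leq\wt(E)\wt(E')$. To see this, discard from each cover the sets containing irrelevant faults, and take pairwise unions. Finally, if every finite set of faults is present with probability at most its weight, then $\Prob(E)\leq\wt(E)$.

In a module of level $j$, the bits of $(A_1,B_1)$ and of $(A_2,B_2)$ at a given time depend on disjoint sets of possible faults. Indeed, the routes from any fixed sensor or layer to $(A_1,B_1)$ differ in length by at most $\sum_{1\leq i<j}2^i<2^j$. Its routes to $(A_2,B_2)$ have these lengths increased by $2^j$. Also, a bit in this module can be affected by at most $46\cdot2^j$ faults inside the module, two for each layer.

\begin{lemma}[False signals]\label{lem:false}
Suppose that faults force bits to $1$, and that sensors otherwise carry $0$. For every $\kappa\in(0,1)$ there is $q>0$, independent of $L$, with the following property. If sensor faults have weight at most $q$, and faults of level $j$ have weight at most $q^{2^j}$, then the event that a given bit of level $j$ is $1$ has weight at most $\kappa^{2^j}$.
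\end{lemma}

\begin{proof}
Put $r=10q<1$. Let $a_j,b_j$ be the largest weights of the events $A=1$ and $B=1$ at level $j$. Then $a_0,b_0\leq3q\leq r$. For $1\leq j\leq L$, the relevant faults inside a module have total weight at most $46\cdot2^jq^{2^j}\leq r^{2^j}$. Merging multiplies weights by at most $8$, so Eq.~\eqref{eq:logic} gives
\[
\begin{aligned}
\text{restart:}&\quad a_j\leq64b_{j-1}^2+r^{2^j},&&b_j\leq16b_{j-1}+r^{2^j},\\
\text{ordinary:}&\quad a_j\leq64a_{j-1}^2+r^{2^j},&&b_j\leq128a_{j-1}b_{j-1}+r^{2^j}.
\end{aligned}
\]
Define exponents by $\mu_0=\nu_0=1$ and
\[
(\mu_j,\nu_j)=\begin{cases}(2\nu_{j-1},\ \nu_{j-1})&\text{at a restart level,}\\(2\mu_{j-1},\ \mu_{j-1}+\nu_{j-1})&\text{at an ordinary level.}\end{cases}
\]
Then $\nu_j\leq\mu_j\leq2^j$, and by induction
\[
a_j\leq129^{2^j-1}r^{\mu_j},\qquad b_j\leq129^{2^j-1}r^{\nu_j}.
\]
At the $i$th level of an epoch that starts after level $j$, we have $\mu_{j+i}=2^i\nu_j$ and $\nu_{j+i}=(2^i-1)\nu_j$. Hence, for all $j$,
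\[
\nu_j\geq c_12^j,\qquad c_1=2^{-i_0-1}\prod_{m\geq1}(1-2^{-m})>0 .
\]
Thus $a_j,b_j\leq y^{2^j}$, where $y=129r^{c_1}$.

A bit of level $1\leq j\leq L$ can be $1$ only through a fault in its module, or through one of at most $32$ output bits of level $j-1$. A bit of level $L+1$ depends on at most $2^{2^L}$ output bits of level $L$, and on at most $2^{2^L+1}+2^{L+1}$ faults of its own level. In both cases the weight is at most
\[
(32y)^{2^{j-1}}+r^{2^j}\leq\big(\sqrt{32y}+r\big)^{2^j}.
\]
At level $0$ it is at most $r$. The base tends to zero with $q$.
\end{proof}

\begin{lemma}[Missed signals]\label{lem:missed}
Suppose that faults force bits to $0$. Let one sensor carry $1$ except at its faults, which have weight $p_*$, and let the others carry $0$. There is $\eta>0$, independent of $n$ and $L$, with the following property. If faults of level $j$ have weight at most $\eta\,64^{-j}/50$, then the event that a given broadcast bit is $0$ has weight at most $2\alpha$.
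\end{lemma}

\begin{proof}
Follow the modules downstream of the distinguished sensor. Let $a_j,b_j$ now be the weights of the events $A=0$ and $B=0$. The relevant faults of level $j$ have total weight at most $\gamma_j=\eta\,32^{-j}$, and $b_0\leq p_*+\eta$.

At an ordinary level, the formula for $B$ can vanish only if $B_1=0$, or $B_2=0$, or $A_1=A_2=0$. Therefore
\[
\begin{aligned}
\text{restart:}&\quad a_j\leq2b_{j-1}+\gamma_j,&&b_j\leq b_{j-1}^2+\gamma_j,\\
\text{ordinary:}&\quad a_j\leq2a_{j-1}+\gamma_j,&&b_j\leq2b_{j-1}+a_{j-1}^2+\gamma_j .
\end{aligned}
\]
The first $i_0$ levels are restart levels, and $p_*^{2^{i_0}}<\alpha/8$. By continuity, we can choose $\eta\leq\alpha/8$ so that $b_{i_0}\leq\alpha/8$.

Consider the subsequent epoch of length $m$, and suppose that it is entered with a value $b\leq\alpha8^{-m}$. Its levels satisfy $j\geq m$, so $\gamma_j\leq\gamma:=\alpha32^{-m}/8$. Put $X=(b+\gamma)^2+\gamma$. By induction, at its $i$th level,
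\[
a_j\leq2^i(b+\gamma)-\gamma,\qquad b_j\leq4^iX/2 .
\]
Throughout the epoch we thus have
\[
b_j\leq2\alpha^216^{-m}+\alpha8^{-m}/16\leq\alpha8^{-m-1}.
\]
This is the hypothesis for the next epoch, so $b_L\leq\alpha$. The faults on the remaining route to a broadcast layer add at most $\gamma_{L+1}\leq\alpha$.
\end{proof}

\section{The partitioned network}
\label{app:cut}

Assume $\delta\leq\alpha/8$. We say that sensor $k$ is \emph{on} if $\sigma_k^+$ or $\sigma_k^-$ is active.

\begin{lemma}[Every partition is detected]\label{lem:detect}
For every partition there is a sensor $k$ that, at every time $t\geq2$, is on with conditional probability at least $c_0$ given the history up to time $t-2$.
\end{lemma}

\begin{proof}
There are three cases.

First, suppose that a connection from some $z_k$ to $\sigma_k^+$ or $\sigma_k^-$ is cut. With probability $1/2$ it carries an active value. Since $|\Delta_k|\leq g$ for any inputs, the rule of the receiving unit then gives $1$. The sensor is on with probability at least $(1-\delta)/2$.

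Second, suppose that none of those connections is cut, but another input of some $\sigma_k^\pm$ is. The future copies of $\sigma_k^+$ and $\sigma_k^-$ are both on the side of $z_k^c$, so the same sources are cut for both. Given the previous state, the values of $\Delta_k$ that they receive have the same law. Each contains an independent fair bit with coefficient $\pm1$, and so is nonzero with probability at least $1/2$. One of the two signs has probability at least $1/4$. The corresponding unit is active with probability at least $(1-\delta)/4$.

Third, suppose that no input of any $\sigma_k^\pm$ is cut. The current copies of $G_k$ and its twins then lie on one side. Consecutive groups overlap, so all current copies lie on one side. The other side is nonempty, so it contains some $u^f$, and all inputs of $u$ are cut.

The rule of $u$ now takes each value with probability at least $2^{-d}$. For a layer unit, a unit $z_k$ or a twin of these, this holds because the rule is nonconstant and has at most $d$ inputs. For a twin of $\sigma_k^\pm$, the value $1$ has probability at least $1/2$, and the value $0$ at least $1/4$ by symmetry.

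Choose $k$ such that $u$ occurs in $\Delta_k$. Given the state at $t-2$, the units at $t-1$ are independent. Thus $\Delta_k(t-1)\neq0$ with probability at least $2^{-d}(1-\delta)$. The inputs of $\sigma_k^\pm$ are uncut, so sensor $k$ is on at time $t$ with probability at least $2^{-d}(1-\delta)^2\geq c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Call a relay layer \emph{on} if its density is at least $1-\alpha$, and a logic layer \emph{on} if its density is at least $1/5$. A layer has a fault at time $t$ if it is not on although its input was on at $t-1$. For an AND layer this means both inputs, for an OR layer at least one, and for the first layer of level $0$ its sensor.

We claim that, given the past, a layer of width $w$ has a fault with probability at most $e^{-\alpha^2w/2}$, whichever connections are cut. The reason is that a connection from an active unit carries an active value with probability at least $1/2$, independently of other connections.

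In a relay layer with its input on, Eq.~\eqref{eq:high} shows that all but $\alpha w/4$ units have at least $3d/20$ active sources. By Hoeffding's inequality, each such unit is inactive with probability at most $e^{-d/120}+\delta\leq\alpha/4$. The expected number of inactive units is thus at most $\alpha w/2$, and a second use of the inequality proves the claim.

In a logic layer with its input on, at least $(1-2\alpha)w$ units are each active with probability at least $(1-\delta)/4$. The expected density is at least $0.24$, so a fault has probability at most $e^{-2(0.04)^2w}\leq e^{-\alpha^2w/2}$.

Different layers update independently given the past. By successive conditioning, the probability of any finite set of layer faults is at most the product of these bounds.

Say that the sensor of Lemma~\ref{lem:detect} has a fault when it is not on. Any $m$ times $t\geq2$ include at least $m/2$ of the same parity, so the sensor has faults at all of them with probability at most $(1-c_0)^{m/2}$. By the Cauchy--Schwarz inequality, any set of sensor and layer faults has probability at most its weight, if we use the weights
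\[
p_*=(1-c_0)^{1/4}\quad\text{for the sensor},\qquad \exp(-\alpha^2n2^j/4)\quad\text{at level }j.
\]
Choose $n$ so that the latter is at most $\eta\,64^{-j}/50$ for all $j\geq0$.

Run the circuit of Lemma~\ref{lem:missed} with these faults. A bit at time $t\geq t_0$ involves only faults at times at least $2$. By induction along the circuit, a layer whose bit is $1$ is on. Each broadcast layer is therefore on with probability at least $1-2\alpha$. The same argument applies with that layer replaced by its twin copy.

These layers contain at least $(1-\alpha)N$ units. The expected number of active units is at least $(1-\alpha)^2(1-2\alpha)N\geq(1-4\alpha)N$.
\end{proof}

\section{The intact network}
\label{app:intact}

We prove Proposition~\ref{prop:intact}. The constants $n,g,D$ are now fixed, and all limits as $\delta\to0$ are uniform in $L$.

\subsection{Open sites}

Let $\Gamma_k$ consist of $G_k$, the three units of sensor $k$, and the twins of all these units. We define a field $Y_u(t)\in\{0,1\}$ and call a site open when $Y=1$.
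\begin{itemize}
\item For a unit of sensor $k$ or its twin, $Y_u(t)=1$ if some unit of $\Gamma_k$ is flagged at time $t$, $t-1$ or $t-2$.
\item For a layer unit or its twin, $Y_u(t)=1$ if $(u,t)$ is flagged or $f_u(Y(t-1))=1$.
\end{itemize}
Otherwise $Y=0$. We call these \emph{sensor sites} and \emph{layer sites}, respectively. The layers form an acyclic circuit with monotone rules. Each $Y_u(t)$ is therefore an increasing function of finitely many flags, and vanishes if there are no flags.

Twins have the same rule and inputs, so they agree after any update at which neither is flagged, whatever the state of the network. Suppose that $\Gamma_k$ has no flag at times $t-2,t-1,t$, where $t\geq3$. Then $z_k$ is inactive at $t-1$ and $\Delta_k(t-1)=0$, and the units of sensor $k$ and their twins are inactive at $t$.

Thus $x\leq Y$ at sensor sites from time $3$, and by monotonicity at all sites from time $t_0$. If the initial state is $x=0$, twins agree and every $z_k$ is inactive initially, so the inequality holds at all times. This proves (i).

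\subsection{Layers are rarely dense}

Call a relay layer \emph{quiet} if at most a fraction $\alpha$ of its sites is open. For a logic layer use the fraction $3\alpha\leq1/40$. Say that a sensor has a fault when its sites are open, and that a layer of width $w$ has a fault when more than $\alpha w/2$ of its sites are flagged.

In the absence of a fault, a relay layer with a quiet input is quiet, by Eq.~\eqref{eq:low}. So is an AND layer with one quiet input, an OR layer with two quiet inputs, and the first layer of level $0$ when its sensor had no fault. In the circuit of Lemma~\ref{lem:false}, a layer with bit $0$ is therefore quiet.

Layer faults are independent and have probability at most $(2\delta^{\alpha/2})^w$. A sensor fault has probability at most $(6g+18)\delta$. Sensor faults $(k,t)$ and $(k',t')$ use disjoint flags unless $k,k'$ are within distance $2$ modulo $M$ and $|t-t'|\leq2$. Any $m$ of them thus include at least $m/25$ independent ones.

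By the Cauchy--Schwarz inequality, we may use the weights $((6g+18)\delta)^{1/50}$ for sensors and $(2\delta^{\alpha/2})^{w/2}$ for layers. Lemma~\ref{lem:false} gives
\begin{equation}
\Prob(\text{a given layer of level $j$ is not quiet at a given time})\leq\kappa^{2^j},
\label{eq:quiet}
\end{equation}
where $\kappa\to0$ as $\delta\to0$.

\subsection{Open paths within the layers}

\begin{lemma}\label{lem:paths}
There is $\kappa_1$, tending to zero with $\delta$, such that for every layer site $o$ and every $\ell\geq1$, the probability that an open path of $\ell$ layer sites ends at $o$ is at most $\kappa_1^\ell$.
\end{lemma}

\begin{proof}
Let $o=(u,t)$ have level $j$. We may assume $\ell\leq9\cdot2^j$. Fix $j_0\geq3$ such that $2^{3\cdot2^{j-3}}\geq2n2^j$ for all $j\geq j_0$. If $j<j_0$, then $\ell$ is bounded, and $o$ can be open only if one of a bounded number of sites is flagged. The claim follows in this case.

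Let $j\geq j_0$ and $T=2^{j-1}$. For $1\leq i\leq T$, at most $2^i$ layers lie $i$ steps upstream of $o$. They have level $j$ or $j-1$, because crossing a module of level $j-1$ takes more than $T$ steps. By Eq.~\eqref{eq:quiet}, all are quiet at their respective times $t-i$, except with probability at most $2^{T+1}\kappa^T\leq(4\kappa)^T$. Assume that they are quiet and that the path exists.

Let $\mathcal C_i$ be the set of sites at time $t-i$ from which an open path of layer sites leads to $o$. Let $F_i$ be the number of flagged sites in $\mathcal C_i$, and put $V_m=\sum_{i=0}^m|\mathcal C_i|$.

For $i<T$, an unflagged relay site of $\mathcal C_i$ has at least $d/20$ inputs in $\mathcal C_{i+1}$. A layer feeds at most three layers, so Eq.~\eqref{eq:low} bounds the number of these sites by $3|\mathcal C_{i+1}|/5000$. An unflagged logic site of $\mathcal C_i$ has an input among the relay sites of $\mathcal C_{i+1}$, each of which feeds at most six such sites. For $i\leq T-2$, we obtain
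\[
|\mathcal C_i|\leq F_i+6F_{i+1}+\frac{3|\mathcal C_{i+1}|+18|\mathcal C_{i+2}|}{5000}.
\]
Summing over $i\leq m$, where $m\leq T-2$, gives
\begin{equation}
V_m\leq7\sum_{i\leq m+1}F_i+\frac{21}{5000}V_{m+2}.
\label{eq:cluster}
\end{equation}

Put $k=2^{j-3}$ and $m_0=\lceil\ell/72\rceil\leq k$. Some $m\in\{m_0,m_0+2,\dots,m_0+2k-2\}$ satisfies $V_{m+2}\leq64V_m$. Otherwise we would have
\[
2^{6k}<V_{m_0+2k}\leq2^{3k+1}n2^j,
\]
contrary to the choice of $j_0$. For this $m$ we have $m+2\leq3k\leq T$, and Eq.~\eqref{eq:cluster} gives
\[
V_{m+2}\leq64\cdot14\sum_{i\leq m+1}F_i .
\]
The set $\mathcal C_0\cup\dots\cup\mathcal C_{m+2}$ thus has some size $v\geq\ell/72$ and contains at least $v/900$ flagged sites.

Every site of this set has a path to $o$ inside it. There are at most $(eD)^v$ such sets of size $v$, by the standard count of rooted subtrees of a $D$-ary tree. Each contains $v/900$ flags with probability at most $2^v\delta^{v/900}$. The probability in the lemma is therefore at most
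\[
(4\kappa)^T+\sum_{v\geq\ell/72}\big(2eD\delta^{1/900}\big)^v .
\]
Since $T\geq\ell/18$, this proves the claim.
\end{proof}

\subsection{Open paths through the sensors}

A general path may return to the sensors many times. We split it into pieces that depend on disjoint intervals of time. Increase $\kappa_1$, if necessary, so that it also bounds the probability that a sensor site is open.

For an open site $(u,t)$, let $R(u,t)$ be the least $r\geq1$ such that the site stays open when all flags at times up to $t-r$ are erased. Put $R=\infty$ at other sites. By monotonicity, the event $R(u,t)=r$ depends only on flags at times $t-r+1,\dots,t$.

Suppose $R(u,t)=r\geq4$. Compare the field obtained by erasing flags up to time $t-r$ with the field obtained by erasing them up to time $t-r+1$. They differ at $(u,t)$, and every site where they differ is open. At times at least $t-r+4$ they agree on sensor sites, and a difference at a layer site requires a difference at one of its inputs. An open path of $r-3$ layer sites therefore ends at $(u,t)$. For $r\leq3$ we use only that $(u,t)$ is open. In all cases,
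\[
\Prob(R(u,t)=r)\leq\kappa_1^{\max(1,r-3)}\leq\kappa_1^{r/4}.
\]

Now fix a path with $\ell$ sites ending at time $t$, and suppose that it is open. Let $r_1$ be the value of $R$ at its last site, $r_2$ the value at its site of time $t-r_1$, and so on, until $r_1+r_2+\cdots\geq\ell$. For each prescribed sequence $r_1,r_2,\dots$, these events concern disjoint intervals of time and are independent. There are at most $2^{m-1}$ sequences with sum $m$. For small $\kappa_1$, the path is thus open with probability at most
\[
\sum_{m\geq\ell}2^{m-1}\kappa_1^{m/4}\leq\big(2\kappa_1^{1/4}\big)^\ell .
\]
At most $D^\ell$ paths with $\ell$ sites end at a given site. Taking $K$ so large that $2D\kappa_1^{1/4}\leq\zeta$ proves (ii), and completes the proof of Proposition~\ref{prop:intact}. \qed

\end{document}
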